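\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\avg}{avg}

\title{\textbf{Deterministic vs Randomized Algorithms for\\ Heterogeneous Distributed Quadratics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $M$ convex quadratics on $\R^d$ by $M$ machines, each of which computes $K$ gradients of its own objective in each of $R$ rounds. Accelerated Minibatch SGD is known to be optimal here among zero-respecting algorithms. We determine what can be gained by leaving that class, for $d\gtrsim KR+\log M$. We show that (i) querying gradients at random points replaces the smoothness $H$ in the rate of Accelerated Minibatch SGD by $H\min\{1,d/(MKR)\}$, at every level of heterogeneity; (ii) no randomized algorithm does better, up to universal constants; and (iii) no deterministic algorithm improves on Accelerated Minibatch SGD, with any number of machines, provided also $d\gtrsim\sqrt K R^2$. Randomization alone can therefore reduce the min-max error by a factor of order $M$.
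\end{abstract}

\section{Introduction}

When training data are spread over many machines and communication is slow, each machine must do a good deal of work between exchanges. In the intermittent communication model, $M$ machines hold different convex objectives and seek a minimizer of their average. Each computes $K$ stochastic gradients of its own objective in each of $R$ rounds. The simplest use of this budget is to evaluate all the gradients of a round at one point. With acceleration this gives Accelerated Minibatch SGD, whose error is $O(HB^2/R^2+\sigma B/\sqrt{MKR})$ for smoothness $H$, gradient variance $\sigma^2$, and a minimizer of norm $B$. The first term benefits neither from local computation nor from additional machines.

Woodworth, Patel and Srebro \cite{wps} showed that this term is unavoidable when heterogeneity is high. Patel et al.\ \cite{patel} later showed the same even for objectives with a common minimizer. The hard instance in \cite{wps}, like the earlier one of Arjevani and Shamir \cite{as}, is a quadratic chain whose links are divided between two machines, and further machines receive copies. The bounds of \cite{wps,patel} concern \emph{zero-respecting} algorithms, whose queries use only coordinates that have already appeared in a gradient. Other queries are described in \cite[Appendix E]{wps} as ``wild guessing,'' and it is suggested there that the bound should extend to all randomized algorithms.

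But is guessing really useless? The chain has dimension $O(R)$, and when $KR>d$ a machine with exact gradients can simply read off its whole objective. Any extension must therefore let the dimension grow. How fast must it grow? Must it grow with the number of machines, even though their objectives are unrelated? And does it matter whether the guesses are random?

Existing techniques leave these questions open. The usual passage from zero-respecting to deterministic algorithms \cite{carmon} spends one dimension on each query, so it needs $d\gtrsim MKR$. The usual passage to randomized algorithms \cite{ws,wbss} flattens the objective near the origin, after which it is no longer quadratic. Randomized lower bounds for a single quadratic \cite{simchowitz,braverman,chewi,dem,shamir} count matrix-vector products, and do not distinguish a local step from a round of communication. Among recent bounds on rounds, Dogariu \cite{dogariu} treats parallel sampling, including from a Gaussian. Novoselov et al.\ \cite{novoselov} treat quadratics with randomly masked samples, in dimension of order $M(KR)^2$.

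In this paper, we find the min-max error for heterogeneous quadratics over all randomized algorithms. It is the error of Accelerated Minibatch SGD with $H$ replaced by
\begin{equation}\label{eq:Hd}
H_d:=H\min\Big\{1,\frac{d}{MKR}\Big\}.
\end{equation}
So the rate $HB^2/R^2$ is optimal for quadratics exactly when the dimension is at least of the order of the total number of gradients. In lower dimension, the optimization error is $HB^2d/(MKR^3)$, which improves with both $M$ and $K$. We then show that this gain requires randomness. Deterministic algorithms remain at $HB^2/R^2$ in a dimension that does not depend on $M$, and that is the smallest possible when $K\ge R^2$. A gap between deterministic and randomized methods is known for sequential finite-sum optimization \cite{ws}, where randomness selects which component to query. Here every component is queried in every round, and the gap comes from the choice of query points.

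\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Method/Analysis & Worst-case error & Dimension\\
\midrule
Accelerated Minibatch SGD \cite{wps} & $\frac{HB^2}{R^2}$ & any\\
Zero-respecting lower bound \cite{wps} & $\frac{HB^2}{R^2}$ & $d\gtrsim R$\\
Random probes, Theorem \ref{thm:upper} & $\frac{HB^2}{R^2}\min\{1,\frac{d}{MKR}\}$ & $d\ge\max\{KR,\log M\}$\\
Randomized lower bound, Theorem \ref{thm:rand} & $\frac{HB^2}{R^2}\min\{1,\frac{d}{MKR}\}$ & $d\gtrsim KR$\\
Deterministic lower bound, Theorem \ref{thm:det} & $\frac{HB^2}{R^2}$ & $d\gtrsim KR+\sqrt K R^2$\\
\bottomrule
\end{tabular}
\caption{Rates for arbitrarily heterogeneous convex quadratics with exact gradients, up to universal constants. For $d<KR$ the min-max error is zero.}
\end{table}

\section{Setup}

We use the model of \cite{wps}, with quadratic local objectives. The goal is to minimize
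\[
F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad \nabla F_m(x)=A_mx-b_m,\qquad 0\preceq A_m\preceq HI,
\]
over $\R^d$. We write $A$ and $b$ for the averages of the $A_m$ and the $b_m$, $x^*$ for a minimizer, and $F^*=F(x^*)$. A query at $x$ on machine $m$ returns $\nabla f(x;z)$ for a fresh sample $z\sim\mc D^m$. This vector has mean $\nabla F_m(x)$ and {\bf variance} at most $\sigma^2$, for every $x$.

In each of $R$ rounds, each machine makes $K$ queries, and then all answers are shared. In a {\bf randomized algorithm}, a query is any measurable function of a common random seed, all answers from earlier rounds, and the same machine's earlier answers in the current round. The output $\hat x$ is any measurable function of the seed and all the answers. A {\bf deterministic algorithm} has no seed. As in \cite{wps}, message size and arithmetic are not restricted.

Under the {\bf convex assumptions}, $F$ has a minimizer with $\|x^*\|\le B$. Under the {\bf strongly convex assumptions}, $A_m\succeq\lambda I$ for all $m$ and $F(0)-F^*\le\Delta$. We assume no relation between the local objectives. For comparison, the heterogeneity parameter of \cite{wps} is $\zeta_*^2=\frac1M\sum_m\|\nabla F_m(x^*)\|^2$.

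The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|x\|_P^2=x^\top Px$, $\Pi_{\mc L}$ for the orthogonal projection onto $\mc L$, and $\avg$ for an average over machines.

\section{Random probes improve on Accelerated Minibatch SGD}\label{sec:upper}

When $d\ge KR$, no machine can learn its own Hessian. Together, however, the machines can estimate the average Hessian. Let $R_0=\lfloor R/3\rfloor$ and $N=MKR_0$, and assign $KR_0$ of the indices $i=1,\dots,N$ to each machine. For a sufficiently large universal constant $C_0\ge1$, set
\[
\mu=\frac{C_0Hd}{N}+\frac{\sigma}{B\sqrt N}\quad\text{(convex case)},\qquad
\mu=\frac{C_0Hd}{N},\quad B=\sqrt{\frac{2\Delta}{\lambda}}\quad\text{(strongly convex case)}.
\]
In both cases $\|x^*\|\le B$. The algorithm has three stages of $R_0$ rounds each.
\begin{enumerate}
\item For each $i$, its machine computes a stochastic gradient $g_i$ at $0$.
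\item For each $i$, its machine computes a stochastic gradient $g_i'$ at $\tau w_i$, where $\tau=B\sqrt N$ and the $w_i\sim\mc N(0,I_d)$ are independent. The machines form
\[
\hat b=-\frac1N\sum_i g_i,\qquad \hat A=\frac1{N\tau}\sum_i(g_i'-g_i)w_i^\top,\qquad P=(\hat A\hat A^\top+\mu^2I)^{1/2}.
\]
\item They run Accelerated Minibatch SGD over $\{\|x\|\le B\}$ in the variables $P^{1/2}x$. The starting point $x_0$ is a minimizer of $\|\hat Ax-\hat b\|_{P^{-1}}$ over this ball in the convex case, and is $0$ in the strongly convex case.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $R\ge3$ and $d\ge\max\{KR,\log M\}$. There is a randomized algorithm with
\begin{align*}
\E F(\hat x)-F^*&\le C\Big(\frac{H_dB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\Big)&&\text{under the convex assumptions},\\
\E F(\hat x)-F^*&\le C\Big(\Delta\exp\Big(-cR\sqrt{\frac{\lambda}{H_d}}\Big)+\frac{\sigma^2}{\lambda MKR}\Big)&&\text{under the strongly convex assumptions, if }H_d\ge\lambda.
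\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:upper}. The operator norm of $\hat A-A$ can be of order $H\sqrt{d/N}$, which by itself would give only the square root of the gain in \eqref{eq:Hd}. The full gain comes from the convexity of each local objective. It gives $\avg A_m^2\preceq HA$, so the estimate is most accurate in the directions where $F$ is flat. Random sketches of local Hessians have been used in federated quasi-Newton methods \cite{flecs}, and concentration relative to $A+\mu I$ is familiar from statistical preconditioning \cite{hendrikx}, where it relies on the machines having similar data.

\section{A matching lower bound for all randomized algorithms}

The algorithm above chooses its probes without looking at any answers, and it takes no local steps. Could adaptive probes, or sequential local work, do better? They cannot.

\begin{theorem}\label{thm:rand}
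Let $M\ge2$ and $d\ge8000KR$. For every randomized algorithm, there is an instance satisfying the convex assumptions, with $\zeta_*=0$, on which
\[
\E F(\hat x)-F^*\ge c\Big(\frac{H_dB^2}{R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}\Big).
\]
If $H_d\ge C\lambda$, there is also an instance satisfying the strongly convex assumptions on which
\[
\E F(\hat x)-F^*\ge c\Big(\Delta\exp\Big(-CR\sqrt{\frac{\lambda}{H_d}}\Big)+\min\Big\{\frac{\sigma^2}{\lambda MKR},\Delta\Big\}\Big).
\]
\end{theorem}

The proof, in Appendix \ref{app:rand}, closes the chain into a loop and makes its links random. Two groups of machines hold two Haar unitary matrices, and the minimizer is a geometric series in their alternating products. We track its posterior variance. The key step shows that this variance falls only slightly if we reveal \emph{all} of one matrix, provided that the total number of queries so far is a small fraction of the dimension. This bounds everything that a group can learn within a round. Only about $d/(KR)$ machines receive the hard objectives, so that their queries stay within this budget, and this accounts for the factor in \eqref{eq:Hd}.

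The argument belongs to the hidden random matrix method \cite{braverman}. Derezi\'nski, Epperly and Meyer \cite{dem} use a hidden Haar matrix against solvers that cannot access the transpose. Here adjoints are available, and the obstacle is the number of alternations between the two matrices.

\begin{corollary}\label{cor:minmax}
For $R\ge3$, $2\le M\le e^d$ and $d\ge8000KR$, the randomized min-max error under the convex assumptions is
\[
\Theta\Big(\min\Big\{HB^2,\ \frac{HB^2}{R^2}\min\Big\{1,\frac d{MKR}\Big\}+\frac{\sigma B}{\sqrt{MKR}}\Big\}\Big).
\]
\end{corollary}
This follows from the two theorems and the fact that $\hat x=0$ has error at most $HB^2/2$.

\paragraph{Rounds needed for a given accuracy.} Suppose that $\sigma=0$ and $2\le M\le e^d$. Since $d+1$ queries determine $\nabla F_m$, Theorems \ref{thm:upper} and \ref{thm:rand} show that the number of rounds needed for expected error $\epsilon$ in the convex case is
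\[
\Theta\Big(1+\min\Big\{\Big(\frac{HB^2}{\epsilon}\Big)^{1/2},\ \Big(\frac{HB^2d}{MK\epsilon}\Big)^{1/3},\ \frac dK\Big\}\Big).
\]
There is also a consequence for a single positive definite linear system with condition number $\kappa$. With $M=2$, one round can simulate $K$ simultaneous products with $A$. Hence, for $\kappa,1/\epsilon\ge C$, any randomized solver needs $\Omega(\min\{\sqrt\kappa\log(1/\epsilon),d/K\})$ such batches to reduce the expected suboptimality by a factor of $\epsilon$.

\section{Accelerated Minibatch SGD is optimal among deterministic algorithms}

It is natural to hope that a sufficiently varied fixed list of probes could replace the Gaussian vectors, at least when there are very many machines. The next theorem rules this out, along with every adaptive deterministic rule.

\begin{theorem}\label{thm:det}
Let $M\ge2$ and $d\ge2000\max\{KR,\sqrt KR^2\}$. For every deterministic algorithm, there is an instance with exact gradients satisfying the convex assumptions on which
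\[
F(\hat x)-F^*\ge c\,\frac{HB^2}{R^2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:det}. A standard resisting oracle \cite{ny,carmon} chooses each new direction of the chain orthogonal to all past queries. That is impossible here, because the queries of a single round can span $\R^d$. We instead give each machine a private copy of the new direction, orthogonal to its own past queries. The copies average exactly to a common vector, so by convexity $F$ still contains the chain. The main work is to choose the copies so that their differences do not also penalize the chain's distant minimizer.

\begin{corollary}\label{cor:sep}
Let $\sigma=0$, $R\ge3$, $K\ge R^2$, $d\ge8000KR$ and $2\le M\le e^d$. Under the convex assumptions, the ratio of the deterministic to the randomized min-max error is $\Theta(\max\{1,MKR/d\})$. In particular, it is $\Theta(M)$ when $d=8000KR$.
\end{corollary}
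Indeed, Accelerated Minibatch SGD is deterministic and matches Theorem \ref{thm:det}, while Corollary \ref{cor:minmax} gives the randomized error.

\section{Discussion}

For heterogeneous quadratics, the zero-respecting rate of \cite{wps} is the true min-max rate when $d\gtrsim MKR$. For $KR\lesssim d\ll MKR$, it can be improved by a factor of exactly $MKR/d$ up to constants. When $K\ge R^2$, only randomized algorithms can obtain any of this improvement.

The algorithm of Section \ref{sec:upper} uses the full freedom of the model. It communicates $K$ vectors per machine in a probing round, it factors a $d\times d$ matrix, and for $\sigma>0$ it uses the variance bound far from the origin. We make no claim that its gain extends to non-quadratic objectives. Our lower bounds do not cover the constant-factor window just above $d=KR$, or the strongly convex case with $H_d<C\lambda$. The more substantial gap is for deterministic algorithms with $KR\ll d\ll\sqrt KR^2$, a range that is nonempty only when $K\ll R^2$. Can a deterministic algorithm profit from many machines there?

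\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the following guarantees for accelerated SGD.

\begin{lemma}[Ghadimi and Lan \cite{gl}]\label{lem:gl}
Let $\Psi$ be convex and $L$-smooth, with a minimizer $y^*$ in a closed convex set $Y$. Suppose that unbiased gradients of variance at most $s^2$ are available, and let $y_0\in Y$.
\begin{enumerate}
\item[(a)] For any parameter $\eta\ge2L$, $T$ steps of AC-SA have expected error at most $C(\eta\|y_0-y^*\|^2/T^2+s^2T/\eta)$.
\item[(b)] If $\Psi$ is $\nu$-strongly convex and $\Psi(y_0)-\Psi(y^*)\le\Delta$, then $T$ steps of multi-stage AC-SA have expected error at most $C(\Delta\exp(-cT\sqrt{\nu/L})+s^2/(\nu T))$.
\end{enumerate}
\end{lemma}
Both methods output a point of $Y$ whether or not these hypotheses hold. Write $E=\hat A-A$ and $A_\mu=A+\mu I$, and let $\mc E$ be the event that $EE^\top\preceq\mu A_\mu$. Equivalently, $\|A_\mu^{-1/2}E\|\le\sqrt\mu$.

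\begin{lemma}\label{lem:event}
$\Pr(\mc E^c)\le e^{-5d}+8\sigma^2/(N\mu HB^2)$.
\end{lemma}
\begin{proof}
Let $m(i)$ be the machine of index $i$. Then $g_i'-g_i=\tau A_{m(i)}w_i+\xi_i$, where, given the probes, the $\xi_i$ are independent and centered with $\E\|\xi_i\|^2\le2\sigma^2$. So $E=E_1+E_2$, with
\[
E_1=\frac1N\sum_iA_{m(i)}(w_iw_i^\top-I),\qquad E_2=\frac1{N\tau}\sum_i\xi_iw_i^\top .
\]
Fix unit vectors $u,v$, and put $a_i=A_{m(i)}A_\mu^{-1/2}u$. Then $\|a_i\|\le H/\sqrt\mu$, and $A_m^2\preceq HA_m$ gives $\sum_i\|a_i\|^2\le NH$. Moreover,
\[
Nu^\top A_\mu^{-1/2}E_1v=\sum_iX_i,\qquad X_i=\ip{a_i}{w_i}\ip{v}{w_i}-\ip{a_i}{v}.
\]
The $X_i$ are independent and centered, with sub-exponential norms at most $C\|a_i\|$. Bernstein's inequality \cite[Theorem 2.8.1]{vershynin} gives
\[
\Pr\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{NH},\frac{t\sqrt\mu}{H}\Big\}\Big).
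\]
At $t=N\sqrt\mu/4$ this is at most $2\exp(-cC_0d)$. The unit sphere has a $1/4$-net of size at most $9^d$, and the norm of a matrix is at most twice the maximum of its bilinear form over this net. For large $C_0$, a union bound therefore gives $\|A_\mu^{-1/2}E_1\|\le\sqrt\mu/2$ with probability at least $1-e^{-5d}$.

Next, $\E\|E_2\|_F^2\le2\sigma^2d/(N\tau^2)\le2\sigma^2\mu/(NHB^2)$, because $d/N\le\mu/H$. By Markov's inequality, $\|E_2\|\le\mu/2$ except with probability at most $8\sigma^2/(N\mu HB^2)$. When this holds, $\|A_\mu^{-1/2}E_2\|\le\sqrt\mu/2$.
\end{proof}

\begin{lemma}\label{lem:precond}
On $\mc E$, we have $\frac12P\preceq A_\mu\preceq5P$.
\end{lemma}
\begin{proof}
Since $EE^\top\preceq\mu A+\mu^2I\preceq\frac14A^2+2\mu^2I$, we have
\[
A^2\preceq2\hat A\hat A^\top+2EE^\top\preceq2\hat A\hat A^\top+\tfrac12A^2+4\mu^2I.
\]
Hence $A_\mu^2\preceq2A^2+2\mu^2I\preceq8\hat A\hat A^\top+18\mu^2I\preceq25P^2$. In the other direction,
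\[
P^2\preceq2A^2+2EE^\top+\mu^2I\preceq2A^2+2\mu A+3\mu^2I\preceq4A_\mu^2 .
\]
The claim follows because the matrix square root is operator monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $d\ge MKR$, then $H_d=H$, and it suffices to apply Lemma \ref{lem:gl} to $F$ with $s^2=\sigma^2/(MK)$. This is ordinary Accelerated Minibatch SGD. In the strongly convex case with $H_d/\lambda>R^2$, it suffices to output $0$. In all other cases we use the algorithm of Section \ref{sec:upper}. Since $R/5\le R_0\le R$, we then have $H_d\le Hd/N\le5H_d$.

The output always lies in the ball of radius $B$, so its error is at most $2HB^2$. Also, $H\le MH_d\le e^dH_d$ and $d\ge R$. By Lemma \ref{lem:event}, the event $\mc E^c$ contributes at most
\begin{equation}\label{eq:fail}
2H_dB^2e^{-4R}+\frac{16\sigma^2}{N\mu}
\end{equation}
to the expected error. On $\mc E$, the function $\Psi(y)=F(P^{-1/2}y)$ is $5$-smooth by Lemma \ref{lem:precond}. Since $P\succeq\mu I$, its minibatch gradients have variance at most $s^2=\sigma^2/(\mu MK)$. We apply Lemma \ref{lem:gl} conditionally on the first two stages.

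\paragraph{Convex case:} On $\mc E$, every $x$ with $\|x\|\le B$ satisfies
\[
\|(\hat Ax-\hat b)-A(x-x^*)\|_{P^{-1}}=\|Ex-(\hat b-b)\|_{P^{-1}}\le\varepsilon:=\sqrt{5\mu}\,B+\|\hat b-b\|/\sqrt\mu .
\]
Using this at $x^*$ and at $x_0$, together with the definition of $x_0$, gives $\|A(x_0-x^*)\|_{P^{-1}}\le2\varepsilon$. Therefore
\[
\|x_0-x^*\|_P^2\le2\ip{x_0-x^*}{A_\mu(x_0-x^*)}\le2\|x_0-x^*\|_P\,(2\varepsilon+2\sqrt\mu B).
\]
Since $\E\|\hat b-b\|^2\le\sigma^2/N\le\mu^2B^2$, it follows that $\E[\|x_0-x^*\|_P^2\mathbf 1_{\mc E}]\le C\mu B^2$. Take $\eta=10+\sigma R^{3/2}/(\mu B\sqrt{MK})$ in Lemma \ref{lem:gl}(a). The contribution of $\mc E$ is then at most $C(\mu B^2/R^2+\sigma B/\sqrt{MKR})$. By the choice of $\mu$, both this and \eqref{eq:fail} are within the claimed bound.

\paragraph{Strongly convex case:} Here $\lambda\le\mu\le CH_d$. On $\mc E$, we have $A\succeq\frac{\lambda}{\lambda+\mu}A_\mu\succeq\frac\lambda{4\mu}P$. Lemma \ref{lem:gl}(b) with $\nu=\lambda/(4\mu)$ gives the claimed bound on $\mc E$. Finally, $H_dB^2\le2\Delta R^2$, so \eqref{eq:fail} is at most $4\Delta e^{-R}+16\sigma^2/(\lambda N)$.
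\end{proof}

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}

\subsection{A query problem for two unitary matrices}

We work over $\C$ and write $\dagger$ for the adjoint. Let $\mc X=\mc X_1\oplus\mc X_2$, where each summand is a copy of $\C^n$. Let $U_1:\mc X_1\to\mc X_2$ and $U_2:\mc X_2\to\mc X_1$ be independent Haar unitaries, extended by zero to $\mc X$. Then $U=U_1+U_2$ is unitary. Fix a unit vector $v_0\in\mc X_1$ and $q\in(0,1)$, and put $\gamma=1-q^2$. Define
\[
\Phi=\sum_{j\in\mathbb Z}q^{|j|}U^j=(I-qU)^{-1}+(I-qU^\dagger)^{-1}-I=\gamma(I-qU^\dagger)^{-1}(I-qU)^{-1},
\]
\[
y_1=(I-qU)^{-1}v_0,\qquad y_2=\Phi v_0,\qquad \beta=v_0^\dagger\Phi v_0=\gamma\|y_1\|^2,\qquad\bar\beta=\frac{\tr\Phi}{2n}.
\]
A query of type $i$ chooses a vector $v$ and asks for either $U_iv$ or $U_i^\dagger v$. A \emph{phase} is a sequence of adaptive queries of one prescribed type.

\begin{proposition}\label{prop:main}
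Let $n\ge2000R$ and $\frac1{24R}\le\gamma\le\frac1{24}$. If a deterministic procedure makes at most $n/4$ queries in $2R$ phases and outputs $\hat y$, then
\[
\gamma\,\E\big[\|\hat y-y_i\|^2\mathbf 1_{\{\beta\le3\}}\big]\ge\tfrac12e^{-48\gamma R}\qquad\text{for }i=1,2.
\]
\end{proposition}

We assume these hypotheses throughout this subsection. Let $T$ be the transcript at the end of a phase, or the empty transcript. Let $\mc K_i\subseteq\mc X_i$ be the span of the vectors submitted to $U_i$ and the answers returned by $U_i^\dagger$. Then $T$ determines $V_i=U_i\Pi_{\mc K_i}$.

Given $T$, the remainders $W_i=U_i-V_i$ are independent Haar unitaries from $\mc X_i\ominus\mc K_i$ onto $\mc X_{3-i}\ominus U_i\mc K_i$. This standard fact follows by induction. Each query reveals the image or preimage, under one $W_i$, of a vector determined by the past. Conditioning a Haar unitary on one such pair leaves a Haar unitary between the orthogonal complements.

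Put $V=V_1+V_2$, $W=W_1+W_2$, $G=(I-qV)^{-1}$ and $\bar y=Gv_0$. Note that $V$ is a partial isometry of rank at most $n/4$. Our measure of progress is
\[
\psi=\gamma\,\E[\|y_1-\bar y\|^2\mid T].
\]
The next lemma uses phase averaging, a standard device in random scattering theory \cite{mps}.

\begin{lemma}\label{lem:post}
We have $\E[y_1\mid T]=\bar y$, and
\[
\psi=q^2\|\Pi_{\ker V}\bar y\|^2\le\E[\beta\mid T],\qquad \tr\big(G(I-q^2VV^\dagger)G^\dagger\big)=2n\,\E[\bar\beta\mid T].
\]
Moreover, every $T$-measurable $\hat y$ satisfies $\gamma\E[\|\hat y-y_i\|^2\mid T]\ge\psi$ for $i=1,2$.
\end{lemma}
\begin{proof}
Given $T$, the matrices $W$ and $e^{\mathrm i\theta}W$ have the same law. So every word in the expansion of $(V+W)^j$ that contains $W$ has mean zero, and $\E[(I-qU)^{-1}\mid T]=G$. It follows that $\E[y_1\mid T]=\bar y$ and
\[
\E[\Phi\mid T]=G+G^\dagger-I=G^\dagger(I-q^2V^\dagger V)G=G(I-q^2VV^\dagger)G^\dagger .
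\]
This gives the trace identity. It also gives
\[
\psi=\E[\beta\mid T]-\gamma\|\bar y\|^2=q^2(\|\bar y\|^2-\|V\bar y\|^2)=q^2\|\Pi_{\ker V}\bar y\|^2 .
\]
The last claim holds for $y_1$ because the mean minimizes the squared error. For $y_2$, write
\[
y_2-\E[y_2\mid T]=(y_1-\bar y)+\big((I-qU^\dagger)^{-1}-G^\dagger\big)v_0 .
\]
When $W$ is replaced by $e^{\mathrm i\theta}W$, the first summand has only positive frequencies in $\theta$, and the second has only negative ones. They are therefore orthogonal in conditional expectation, so the conditional variance of $y_2$ is at least that of $y_1$.
\end{proof}

The next lemma says that a vector fed back repeatedly through a Haar unitary remains spread out, provided the feedback map has a large kernel. The bound is uniform as the norm of that map approaches one.

\begin{lemma}\label{lem:haar}
Let $Z:\mc O\to\mc I$ be a Haar unitary between complex spaces of equal finite dimension. Fix $s\in\mc O$ and a linear map $S:\mc I\to\mc O$ with $\|S\|<1$ and $\ell=\dim\ker S\ge3$. The solution $w$ of $w=Z(s+Sw)$ satisfies
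\[
\E\,ww^\dagger\preceq\frac{\|s\|^2}{\ell-2}\,I_{\mc I}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $u\in\mc I$. Let $\mc L=\C u\oplus(\ker S\cap u^\perp)$, which has dimension $\ell'\ge\ell$. Put $\Pi=\Pi_{\mc L}$ and $S_0=S(I-\Pi)$, so that $S=S_0+Suu^\dagger$. Define $w_1,w_2$ by
\[
w_1=Z(s+S_0w_1),\qquad w_2=Z(Su+S_0w_2).
\]
The vector $w_1=\sum_{j\ge0}(ZS_0)^jZs$ has mean zero by phase invariance. Hence
\[
\E\|w_1\|^2=\|s\|^2+\E\|S_0w_1\|^2\le\|s\|^2+\E\|(I-\Pi)w_1\|^2,
\]
which gives $\E\|\Pi w_1\|^2\le\|s\|^2$. Similarly, $\|w_2\|^2=\|S(u+(I-\Pi)w_2)\|^2<1+\|(I-\Pi)w_2\|^2$, which gives $\|\Pi w_2\|<1$.

Let $Y$ be an independent Haar unitary on $\mc L$, extended by the identity on $\mc L^\perp$. Since $YZ$ has the law of $Z$, we may take $w$ to solve $w=YZ(s+Sw)$. Put $w'=Y^\dagger w$, $r=Y^\dagger u$ and $z=u^\dagger w=r^\dagger w'$. As $S_0w=S_0w'$, we have $w'=Z(s+S_0w'+zSu)$, and so $w'=w_1+zw_2$. Multiplying by $r^\dagger$ and solving for $z$ gives
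\[
z=\sum_{j\ge0}(r^\dagger w_1)(r^\dagger w_2)^j .
\]
Given $Z$, the vector $r$ is uniform on the unit sphere of $\mc L$, and these summands are orthogonal by phase invariance. Let $\rho=|u^\dagger r|^2$, which has the $\mathrm{Beta}(1,\ell'-1)$ law. By H\"older's inequality,
\[
\E[|z|^2\mid Z]\le\|\Pi w_1\|^2\sum_{j\ge0}\E\rho^{j+1}=\|\Pi w_1\|^2\,\E\frac\rho{1-\rho}=\frac{\|\Pi w_1\|^2}{\ell'-2}.
\]
Taking the expectation over $Z$ gives $\E|u^\dagger w|^2\le\|s\|^2/(\ell-2)$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $\psi'$ be the value of $\psi$ after one more phase. Then $\psi-\E[\psi'\mid T]\le4\gamma\,\psi\,\E[\bar\beta\mid T]$.
\end{lemma}
\begin{proof}
Suppose that the phase has type 1; the other case is identical. The new transcript $T'$ is a function of $(T,U_1)$. Phase averaging over $W_2$ gives
\[
\tilde y:=\E[y_1\mid T,U_1]=(I-qV-qW_1)^{-1}v_0.
\]
By the law of total variance and Jensen's inequality,
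\begin{equation}\label{eq:reveal}
\psi-\E[\psi'\mid T]=\gamma\,\E\big[\|\E[y_1\mid T']-\bar y\|^2\mid T\big]\le\gamma\,\E[\|\tilde y-\bar y\|^2\mid T].
\end{equation}
Let $\mc O=\mc X_1\ominus\mc K_1$ and $\mc I=\mc X_2\ominus U_1\mc K_1$ be the domain and range of $W_1$. Note that $\mc O\subseteq\ker V$ and $\mc I\perp\ran V$. With $w=W_1\tilde y$, we have $\tilde y=\bar y+qGw$. Therefore
\[
w=W_1(s+Sw),\qquad\text{where }s=\Pi_{\mc O}\bar y\text{ and }S=q\,\Pi_{\mc O}G|_{\mc I}.
\]

We check the hypotheses of Lemma \ref{lem:haar}. For $u\in\mc I$, the vector $p=Gu$ satisfies $p=u+qVp$, so
\[
\|u\|^2+q^2\|Vp\|^2=\|p\|^2\ge\|Vp\|^2+\|\Pi_{\mc O}p\|^2 .
\]
Thus $\|S\|\le q$. If also $Vu=0$, then $Gu=u\in\mc X_2$ is orthogonal to $\mc O$, so $Su=0$. Hence
\[
\dim\ker S\ge n-\dim\mc K_1-\dim\mc K_2\ge 3n/4\ge n/2+2.
\]
Lemma \ref{lem:haar} now gives
\[
\E[\|\tilde y-\bar y\|^2\mid T]\le\frac{2q^2\|s\|^2}{n}\tr(G\Pi_{\mc I}G^\dagger).
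\]
By Lemma \ref{lem:post}, $q^2\|s\|^2\le\psi$. Since $\Pi_{\mc I}\preceq I-q^2VV^\dagger$, the same lemma bounds the trace by $2n\E[\bar\beta\mid T]$. Substituting into \eqref{eq:reveal} proves the claim.
\end{proof}

It remains to control $\beta$ and $\bar\beta$, whose laws do not depend on the procedure.

\begin{lemma}\label{lem:tail}
Let $\delta=e^{-\gamma n/8}$. Then $\E\beta^2\le9$, $\Pr(\beta>3)\le\delta^2$ and $\E(\bar\beta-3)_+^2\le\delta^2$.
\end{lemma}
\begin{proof}
Odd powers of $U$ exchange $\mc X_1$ and $\mc X_2$. So $\beta=v_0^\dagger p(Y)v_0$, where $Y=U_2U_1$ is Haar on $\mc X_1$ and $p(z)=\sum_{j\in\mathbb Z}q^{2|j|}z^j$. On the unit circle, $p$ has mean $1$ and $0\le p\le2/\gamma$.

Let $z_1,\dots,z_n$ be the eigenvalues of $Y$. The Heine--Szeg\H o identity \cite{bd} states that $\E\prod_j\phi(z_j)=\det(\hat\phi_{j-k})_{j,k\le n}$, where the $\hat\phi_j$ are the Fourier coefficients of an integrable function $\phi$. For positive $\phi$ this matrix is positive definite, so Hadamard's inequality bounds its determinant by $\hat\phi_0^{\,n}$.

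Let $g\in\C^n$ be an independent standard complex Gaussian vector, and let $t=\gamma/4$. By conjugation invariance, $\|g\|^2\beta$ has the law of $g^\dagger p(Y)g$. Using Jensen's inequality and then $tp\le1/2$,
\[
\E e^{tn\beta}\le\E e^{t\|g\|^2\beta}=\E\prod_j\frac1{1-tp(z_j)}\le\E\prod_j\big(1+2tp(z_j)\big)\le(1+2t)^n\le e^{2tn}.
\]
Each diagonal entry of $\Phi$ has the law of $\beta$, so by convexity the same bound holds for $\bar\beta$. Since $tn\ge1$, we have $x_+^2\le e^{tnx}$ for all real $x$. Thus $\E(\beta-2)_+^2\le1$, which implies $\E\beta^2\le9$. Likewise, $\E(\bar\beta-3)_+^2$ and $\Pr(\beta>3)$ are at most $e^{-tn}=\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\psi_j$ be the value of $\psi$ after $j$ phases, so that $\psi_0=q^2\ge23/24$. Lemmas \ref{lem:post} and \ref{lem:tail} give $\E\psi_j^2\le9$. By Lemma \ref{lem:phase} and the Cauchy--Schwarz inequality,
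\[
\E\psi_j-\E\psi_{j+1}\le4\gamma\,\E[\psi_j\bar\beta]\le4\gamma\big(3\E\psi_j+\E[\psi_j(\bar\beta-3)_+]\big)\le12\gamma(\E\psi_j+\delta).
\]
So $\E\psi_{j+1}+\delta\ge(1-12\gamma)(\E\psi_j+\delta)$. Since $1-12\gamma\ge e^{-24\gamma}$, we obtain $\E\psi_{2R}\ge\frac{23}{24}e^{-48\gamma R}-\delta$.

We now remove the event $\{\beta>3\}$. Since $\|\Phi\|\le4/\gamma$, both targets satisfy $\gamma\|y_i\|^2\le4\beta$. Projecting $\hat y$ onto the ball $\{\gamma\|y\|^2\le12\}$ cannot increase its error on $\{\beta\le3\}$, so we may assume that $\hat y$ lies in this ball. On $\{\beta>3\}$ we then have $\gamma\|\hat y-y_i\|^2\le24+8\beta\le16\beta$. By Lemma \ref{lem:tail}, $\E[16\beta\mathbf 1_{\{\beta>3\}}]\le48\delta$. Combining this with the last claim of Lemma \ref{lem:post},
\[
\gamma\,\E\big[\|\hat y-y_i\|^2\mathbf 1_{\{\beta\le3\}}\big]\ge\tfrac{23}{24}e^{-48\gamma R}-49\delta .
\]
Finally, $\delta\le e^{-250\gamma R}\le e^{-8}e^{-48\gamma R}$ because $\gamma R\ge1/24$.
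\end{proof}

\subsection{The hard objectives}

Set
\[
a=\min\Big\{\Big\lfloor\frac M2\Big\rfloor,\Big\lfloor\frac d{8000KR}\Big\rfloor\Big\},\qquad n=2000aKR,\qquad h=\frac{aH}{4M}.
\]
Then $a\ge1$, $4n\le d$ and $H_d/64000\le h\le H/8$. Identify $\mc X$ with the first $4n$ real coordinates, and write $x=(x_1,x_2)$. The objectives will be constant in the remaining coordinates in the convex case. In the strongly convex case, we add $\lambda/2$ times the squared norm of those coordinates. In both cases they can be ignored.

Two groups of $a$ machines will have objectives depending on $U_1$ and on $U_2$, respectively. All other machines will have known objectives. For the objectives below, an exact gradient in group $i$ can be computed with two queries of type $i$. A round can thus be simulated by a phase for group 1 followed by a phase for group 2. For each value of its seed, the algorithm becomes a procedure with $2R$ phases and at most $4aKR\le n/4$ queries, so Proposition \ref{prop:main} applies.

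In each case the instance will be admissible whenever $\beta\le3$. It then suffices to bound
\[
\mathrm{Err}:=\E\big[(F(\hat x)-F^*)\mathbf 1_{\{\beta\le3\}}\big]
\]
from below, since some admissible $U$ has expected error at least $\mathrm{Err}$.

\paragraph{Convex case:} Take $\gamma=1/(24R)$ and $\alpha^2=\gamma B^2/3$. The two groups hold
\[
\frac H8\|x_2-qU_1x_1\|^2\qquad\text{and}\qquad\frac H8\|x_1-qU_2x_2-\alpha v_0\|^2,
\]
and the other machines hold $0$. These functions are convex and $H$-smooth, and $F(x)=\frac h2\|(I-qU)x-\alpha v_0\|^2$. All of them vanish at $x^*=\alpha y_1$, so $\zeta_*=0$. Also, $\|x^*\|^2=B^2\beta/3$. Since $1-q\ge\gamma/2$, we have $F(x)-F^*\ge\frac{h\gamma^2}8\|x-x^*\|^2$. Proposition \ref{prop:main} gives
\[
\mathrm{Err}\ge\frac{h\gamma^2}{8}\cdot\frac{\alpha^2e^{-2}}{2\gamma}=\frac{h\gamma^2B^2}{48e^2}\ge c\,\frac{H_dB^2}{R^2}.
\]

\paragraph{Strongly convex case:} Take $\gamma=\max\{1/(24R),2\sqrt{\lambda/h}\}$, which is at most $1/24$ when $H_d\ge C\lambda$. Put $\lambda'=h(1-q)^2/q$, so that $\lambda\le\lambda'\le h$, and let $\alpha^2=2q\Delta/(3h\gamma)$. Every machine holds the term
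\[
\frac{\lambda'}2\|x\|^2-\frac{h\gamma\alpha}q\operatorname{Re}v_0^\dagger x .
\]
To this, the two groups add $\frac H8\|x_2-U_1x_1\|^2$ and $\frac H8\|x_1-U_2x_2\|^2$, respectively. Each local objective is $\lambda$-strongly convex and $H$-smooth. The identity $\|(I-qU)x\|^2=q\|(I-U)x\|^2+(1-q)^2\|x\|^2$ gives
\[
F(x)=\frac{h\gamma}q\Big(\frac12x^\dagger\Phi^{-1}x-\alpha\operatorname{Re}v_0^\dagger x\Big).
\]
So $x^*=\alpha y_2$ and $F(0)-F^*=\Delta\beta/3$. By $\lambda'$-strong convexity and Proposition \ref{prop:main},
\[
\mathrm{Err}\ge\frac{\lambda'\alpha^2}{4\gamma}e^{-48\gamma R}=\frac{(1-q)^2\Delta}{6\gamma^2}e^{-48\gamma R}\ge\frac\Delta{24}\exp\big(-2-96R\sqrt{\lambda/h}\big).
\]

\paragraph{Stochastic terms:} These follow from the classical two-point argument \cite{ny}. Let $\sigma>0$ and fix a unit vector $v\in\R^d$. Give every machine $f(x;z)=\frac\nu2\|x\|^2-z\ip vx$, with $z\sim\mc N(\pm\theta,\sigma^2)$ for one unknown uniform sign. If $\theta\le\sigma/\sqrt{MKR}$, any test of the sign from $MKR$ samples errs with probability at least $\Pr(\mc N(0,1)>1)$. When $\ip v{\hat x}$ does not have the correct sign, the error is at least $\theta^2/(2\nu)$.

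In the convex case, take $\theta=\min\{\sigma/\sqrt{MKR},HB\}$ and $\nu=\theta/B$. In the strongly convex case, take $\theta=\min\{\sigma/\sqrt{MKR},\sqrt{2\lambda\Delta}\}$ and $\nu=\lambda$. These instances are admissible, have $\zeta_*=0$, and give the second term of each bound. The larger of two lower bounds is at least half their sum, which proves Theorem \ref{thm:rand}.\qed

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

We first construct the private copies of a direction. Machine $m$'s copy of $v$ will be $v+D_mv$.

\begin{lemma}\label{lem:copies}
Let $\Pi_1,\dots,\Pi_a$ be orthogonal projections on $\R^d$ whose kernels have dimension at most $k$. Let $\mc L$ be the span of the eigenvectors of $\bar\Pi=\avg\Pi_m$ with eigenvalue at least $1/2$. Then $\mc L$ has codimension at most $2k$. If $J$ is the orthogonal projection onto a subspace of $\mc L$ of dimension $s\ge4k$, then there are matrices $D_m$ with
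\[
\ran(J+D_m)\subseteq\ran\Pi_m,\qquad\tr(JD_m)=0,\qquad\avg D_m=0,\qquad\avg\|D_m\|_F^2\le18k .
\]
\end{lemma}
\begin{proof}
The codimension bound follows from $\tr(I-\bar\Pi)\le k$. Let $X$ be the inverse of $\bar\Pi$ on $\mc L$, extended by zero, and put $D_m'=\Pi_mXJ-J$. Then $\avg D_m'=0$. Since $1/t-1\le2(1-t)$ on $[1/2,1]$,
\[
\avg\|D'_m\|_F^2=\tr(JXJ)-s\le2\tr(I-\bar\Pi)\le2k .
\]
The numbers $\theta_m=\tr(JD_m')$ therefore have mean zero and mean square at most $2ks$.

We cancel these traces by transfers between pairs of machines. Let $J_{mm'}$ be the orthogonal projection onto $\ran J\cap\ran\Pi_m\cap\ran\Pi_{m'}$. Its rank is at least $s-2k\ge s/2$. Put
\[
D_m''=\avg_{m'}\,(\theta_{m'}-\theta_m)\frac{J_{mm'}}{\tr J_{mm'}} .
\]
Then $\ran D_m''\subseteq\ran\Pi_m$ and $\tr(JD_m'')=-\theta_m$. By antisymmetry, $\avg D_m''=0$. By Jensen's inequality,
\[
\avg\|D''_m\|_F^2\le\frac2s\avg_{m,m'}(\theta_{m'}-\theta_m)^2\le8k.
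\]
The matrices $D_m=D_m'+D_m''$ have all the required properties, as $(\sqrt2+\sqrt8)^2=18$.
\end{proof}

If $v$ is uniform on the unit sphere of $\ran J$, then
\begin{equation}\label{eq:moments}
\E\avg\|D_mv\|^2\le\frac{18k}s,\qquad\E\avg\ip{v}{D_mv}^2\le\frac{36k}{s^2}.
\end{equation}
The second bound uses $\tr(JD_m)=0$ and the identity $\E(v^\top Sv)^2=((\tr S)^2+2\|S\|_F^2)/(s(s+2))$, valid for symmetric $S$ on $\ran J$.

\paragraph{The objectives.} Let $L=R+1$, $k=4KR$, $a=\lfloor M/2\rfloor$ and $h=aH/(2M)\in[H/6,H/4]$. Form two groups of $a$ machines. One group owns the odd links $j\in\{1,\dots,L\}$ and the other owns the even links. A leftover machine, if there is one, owns none.

We will choose orthonormal vectors $v_0,\dots,v_L$ and, for each machine $m$ in the two groups, mutually orthogonal vectors $u_{m,0},\dots,u_{m,L}$. Put $\ell_{m,j}=u_{m,j}-u_{m,j-1}$ and $\alpha^2=B^2/(4500L^3)$, and define
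\begin{equation}\label{eq:detobj}
F_m(x)=\frac H4\sum_{j\text{ owned by }m}\frac{\ip{\ell_{m,j}}x^2}{1+\|\ell_{m,j}\|^2}+h\Big(\frac{\|x\|^2}{120L^2}-\alpha\ip{v_0}x\Big).
\end{equation}
The vectors $\ell_{m,j}$ in this sum are mutually orthogonal, so $F_m$ is convex and $H$-smooth. Its average over the machines is
\[
F(x)=h\Big(\frac{Q(x)}2+\frac{\|x\|^2}{120L^2}-\alpha\ip{v_0}x\Big),\qquad Q(x)=\sum_{j=1}^L\ \avg_{m\text{ owns }j}\frac{\ip{\ell_{m,j}}x^2}{1+\|\ell_{m,j}\|^2}.
\]

\paragraph{The resisting oracle.} Fix a unit vector $v_0$, and set $u_{m,0}=v_0$. In round $r$, the oracle answers with the gradient of \eqref{eq:detobj}, keeping only the links $j\le r$. It chooses $v_j$ and the $u_{m,j}$ just before round $j$, or after the output is produced if $j=L$.

At that moment, all queries of rounds before $j$ are known. If $j\le R$, the round-$j$ queries of the group that does \emph{not} own link $j$ are also known. This is because the algorithm is deterministic, and that group's answers in round $j$ involve only links before $j$. Let $\Pi_m$ project onto the orthogonal complement of the following vectors: the known queries of machine $m$, the vectors $u_{m,0},\dots,u_{m,j-1}$, and the sum $v_0+\dots+v_{j-1}$. There are at most $KR+L+1\le k$ of them.

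Each group has a subspace $\mc L$ as in Lemma \ref{lem:copies}. Let $J$ project onto the vectors that lie in both subspaces and are orthogonal to $v_0,\dots,v_{j-1}$, and also to $\hat x$ if $j=L$. Its rank is $s\ge d-5k\ge d/2\ge18k$. Apply Lemma \ref{lem:copies} to each group with this $J$ to obtain matrices $D_{m,j}$. Draw $v_j$ uniformly from the unit sphere of $\ran J$, and set
\[
u_{m,j}=v_j+D_{m,j}v_j\in\ran\Pi_m .
\]
Within each group, the $u_{m,j}$ average to $v_j$.

If $m$ owns link $j$, then it does not own link $j-1$. So both $u_{m,j}$ and $u_{m,j-1}$ are orthogonal to its queries in rounds before $j$. Link $j$ therefore contributes nothing to the gradients at those queries. For every outcome of the draws, the oracle's answers are thus the true gradients of \eqref{eq:detobj}, and $\hat x$ is the algorithm's output on this instance.

\paragraph{Choosing a good outcome.} Let $p=\sum_{i=0}^Lv_i$ and $\Gamma=\sum_j\avg_{m\text{ owns }j}(1+\|\ell_{m,j}\|^2)$. By \eqref{eq:moments}, $\E\avg\|u_{m,j}\|^2\le1+18k/s\le2$ within each group, so $\E\Gamma\le5L$.

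We have $\ip{u_{m,0}}p=1$. For $j\ge1$, the vector $u_{m,j}$ is orthogonal to $v_0+\dots+v_{j-1}$, so
\[
\ip{u_{m,j}}p-1=\ip{D_{m,j}v_j}{v_j}+\sum_{i>j}\ip{D_{m,j}v_j}{v_i}.
\]
Given the earlier draws, each $v_i$ has mean zero and covariance at most $(2/d)I$. The summands are therefore orthogonal in expectation, and \eqref{eq:moments} gives
\[
\E\avg(\ip{u_{m,j}}p-1)^2\le\frac{72k(L+2)}{d^2}\le\frac{144kL}{d^2}.
\]
Hence $\E Q(p)\le576kL^2/d^2\le1/(180L)$, where we used $L\le2R$ and $d\ge2000\sqrt KR^2$. By Markov's inequality, with probability at least $1/3$ we have both
\[
\Gamma\le15L\qquad\text{and}\qquad Q(p)\le\frac1{60L}.
\]
Fix such an outcome.

\paragraph{The error.} The vectors $\ell_{m,j}$ average to $v_j-v_{j-1}$ over the owners of link $j$. Telescoping and the Cauchy--Schwarz inequality give, for all $x$ and all $i\le L$,
\begin{equation}\label{eq:chain}
\ip{v_0-v_i}x^2\le\Gamma\,Q(x)\le15L\,Q(x).
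\end{equation}
Since $\ip{v_L}{\hat x}=0$, it follows that
\[
F(\hat x)\ge h\min_t\Big(\frac{t^2}{30L}-\alpha t\Big)=-\frac{15}2h\alpha^2L .
\]
On the other hand, $\|p\|^2\le2L$, so
\[
F^*\le\min_tF(tp)\le h\min_t\Big(\frac{t^2}{40L}-\alpha t\Big)=-10h\alpha^2L .
\]
Therefore $F(\hat x)-F^*\ge\frac52h\alpha^2L=hB^2/(1800L^2)\ge cHB^2/R^2$.

It remains to check that $\|x^*\|\le B$. By optimality of $x^*$,
\[
\Lambda:=Q(x^*)+\frac{\|x^*\|^2}{60L^2}=\alpha\ip{v_0}{x^*}.
\]
Since the $v_i$ are orthonormal, some $i$ has $|\ip{v_i}{x^*}|\le\|x^*\|/\sqrt L$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
\[
\ip{v_0}{x^*}\le\sqrt{15L\,Q(x^*)}+\|x^*\|/\sqrt L\le\sqrt{75L\Lambda}.
\]
Thus $\Lambda\le75\alpha^2L$, and $\|x^*\|^2\le60L^2\Lambda\le4500\alpha^2L^3=B^2$.\qed

\end{document}
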